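# The Exact Limits of Adaptive Convex Penalties in Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

SUMMARY. The adaptive LASSO builds a convex penalty from the maximum likelihood estimator, with the aim of performing as well as a nonconvex method. We determine how far this idea can be taken in the linear model with independent Gaussian covariates and errors, i.i.d. bounded coefficients, and $p/n\to\kappa\in(0,1)$. A $k$-stage procedure starts from the maximum likelihood estimator and solves $k$ penalized least squares problems, each with an arbitrary convex penalty chosen from the earlier solutions and their score vectors. For every fixed $k$ we find the smallest limiting loss of such procedures. It is given by a scalar recursion, and coordinatewise penalties attain it when the coefficient distribution and noise level are known. Suppose that the coefficient distribution, smoothed by a specified amount of Gaussian noise, is not log-concave. Then one optimal adaptive stage strictly beats every fixed convex penalty, each further stage gives a strict improvement, and no fixed number of stages reaches the loss of Bayes approximate message passing. In the log-concave case all these limits coincide. We also obtain the limiting distribution of the adaptive LASSO itself. The main tool is a version of Gordon's comparison inequality for densities, which can be iterated.

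KEY WORDS: Adaptive LASSO; Convex penalty; Gaussian comparison; Multi-stage estimation; Proportional asymptotics.

## 1. Introduction

Consider the normal linear model

$$y=X\beta+\sigma\boldsymbol\epsilon, \tag{1}$$

where $X$ is an $n\times p$ matrix with $p<n$. Let $\tilde\beta$ be the maximum likelihood estimator (MLE). The adaptive LASSO (ALASSO) of Zou (2006) and Lu and Zhang (2006) minimizes

$$\tfrac12\|y-Xb\|^2+\lambda\sum_{j=1}^p|b_j|/|\tilde\beta_j|. \tag{2}$$

Lu and Zhang offer it as a way to keep the convexity of the LASSO while gaining the accuracy of nonconvex penalties such as the SCAD (Fan and Li, 2001). Their oracle property supports this for fixed $p$, where the MLE already separates the zero coefficients from the others. It does not cover the case where the coefficients are numerous and comparable to their standard errors. We ask how much a convex penalty can gain from looking at the MLE in that case, and whether the gain replaces nonconvexity.

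Repeated reweighting has been studied by Candès, Wakin and Boyd (2008), Zou and Li (2008), Zhang (2010), van de Geer, Bühlmann and Zhou (2011), and Fan, Xue and Zou (2014). The theory there gives rates and oracle properties for particular weights. Exact risks for $p$ proportional to $n$ are known for fixed convex penalties (Bayati and Montanari, 2012; Thrampoulidis, Oymak and Hassibi, 2015). The closest work to ours is Celentano and Montanari (2022). They bound the loss of fixed convex penalties from below, and show that a log-concavity condition decides whether the bound equals the loss of Bayes approximate message passing (AMP). Their bound does not apply to (2), whose penalty depends on the data. Celentano, Montanari and Wu (2020) and Montanari and Wu (2024) find the optimal loss after a given number of matrix-vector products. This does not give the optimal loss after a given number of convex programs.

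We find that optimal loss for Gaussian designs with i.i.d. bounded coefficients and $p/n\to\kappa\in(0,1)$. The penalties need not be separable, smooth or finite, and they may depend discontinuously on the earlier fits. All stages use the same data. Section 2 defines the class of procedures and Section 3 states the results. Section 4 gives an optimal procedure and treats tuning. Section 5 contains two examples, and Section 6 lists the limitations. The proofs are in the appendices.

## 2. Adaptive Convex Penalties in the Linear Model

We make the following assumption throughout.

**(A)** The entries of $X$ are independent $N(0,1/n)$, $\boldsymbol\epsilon\sim N(0,I_n)$, and the $\beta_j$ are independent draws from a nondegenerate distribution $\pi$ on $[-M,M]$. The three are mutually independent, $\pi$ and $\sigma>0$ are fixed, and $p/n\to\kappa\in(0,1)$.

The columns of $X$ then have length close to one, and each coordinate of $\tilde\beta-\beta$ has limiting variance

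$$s_0=\sigma^2/(1-\kappa).$$

We use the loss $L(b)=\|b-\beta\|^2/p$, which is proportional to the model error at a new covariate vector.

A *$k$-stage procedure* sets $\hat\beta_0=\tilde\beta$ and computes

$$\hat\beta_t=\arg\min_b\ \tfrac12\|y-Xb\|^2+J_t(b),\qquad t=1,\dots,k. \tag{3}$$

Here $J_t:\mathbb R^p\to(-\infty,\infty]$ is any closed proper convex function, chosen measurably from the history after stage $t-1$. The *history* after stage $t$ consists of the fits $\hat\beta_i$ and the scores $X'(y-X\hat\beta_i)$ for $i\le t$, the residual sum of squares of the MLE, and any external randomization. The procedure may know $\pi$ and $\sigma$. Some restriction on the use of the data is necessary, since every estimator minimizes (3) when the penalty is the indicator of its own value.

The ALASSO, the nonnegative garrote, one-step local linear approximation, and refitting after thresholding the MLE all have $k=1$. The ALASSO with ridge or LASSO weights has $k=2$. Iteratively reweighted $L_1$ estimation uses one stage per iteration.

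## 3. Theoretical Properties of Adaptive Convex Estimators

The answer is expressed through a scalar problem. Let $B\sim\pi$, let $W$ be an independent standard Brownian motion, and put

$$Y_s=B+W_s,\qquad m_s(y)=E(B\mid Y_s=y),\qquad \mathrm{mmse}(s)=E\{m_s(Y_s)-B\}^2.$$

For $\mu\ge0$, let $\mathcal H_\mu$ be the class of functions $\eta(y,y')$ with slope at most $\mu$ in $y$, meaning that $\mu y-\eta(y,y')$ is nondecreasing in $y$. For $0<s\le s'<\infty$ define

$$R_\mu(s,s')=\inf_{\eta\in\mathcal H_\mu}E\{\eta(Y_s,Y_{s'})-B\}^2, \tag{4}$$

$$F(s,s')=\max_{0\le\mu\le1}\{\kappa R_\mu(s,s')-(1-\mu)^2(s'-s)\}. \tag{5}$$

We write $R_\mu(s,\infty)$ for (4) when $\eta$ may not depend on $y'$. Starting from $s_0$, let $s_k$ be the smallest root in $(0,s_{k-1}]$ of

$$s=\sigma^2+F(s,s_{k-1}). \tag{6}$$

Its existence is shown in Appendix A. Let $s_{\rm fix}$ be the smallest root of $s=\sigma^2+\kappa R_1(s,\infty)$, and let $s_\infty$ be the largest root of $s=\sigma^2+\kappa\,\mathrm{mmse}(s)$. Put

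$$r_k=\frac{s_k-\sigma^2}{\kappa},\qquad r_{\rm fix}=\frac{s_{\rm fix}-\sigma^2}{\kappa},\qquad r_\infty=\frac{s_\infty-\sigma^2}{\kappa}.$$

The number $r_\infty$ is the limiting loss of Bayes AMP (Bayati and Montanari, 2011). It is the limiting Bayes risk when its equation has a single root (Barbier et al., 2019). Neither fact is used in our proofs.

**Theorem 1 (Optimal Loss):** Assume (A) and fix $k\ge1$.

(i) (Lower bound) There are events $\mathcal G_n$ with $P(\mathcal G_n)\to1$ and the following property. For each $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and every $k$-stage procedure,

$$P\{L(\hat\beta_k)<r_k-\varepsilon,\ \mathcal G_n\}\le e^{-cn}.$$

The same bound holds with $\mathrm{mmse}(s_k)$ in place of $r_k$ for any estimator computed from the history after stage $k$. It holds with $r_{\rm fix}$ for a single convex penalty that does not depend on the data.

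(ii) (Attainment) There is a $k$-stage procedure, using $\pi$ and $\sigma$, whose penalties have the form $J_t(b)=\sum_jJ_{tj}(b_j)$ and for which $L(\hat\beta_k)\to r_k$ in probability. An estimator computed from its history has loss tending to $\mathrm{mmse}(s_k)$.

The assertion about fixed penalties is the barrier of Celentano and Montanari (2022). We include a short proof to keep the comparison below self-contained.

**Theorem 2 (Dichotomy):** Assume (A).

(i) The sequence $r_k$ is nonincreasing with limit $r_\infty$, and for $k\ge1$,

$$(1-\kappa)^2\,\mathrm{mmse}(s_{k-1})\le r_k\le\mathrm{mmse}(s_{k-1}). \tag{7}$$

(ii) If $Y_{s_\infty}$ has a log-concave density, then $r_{\rm fix}=r_1=r_\infty$.

(iii) Otherwise

$$r_{\rm fix}>r_1>r_2>\cdots>r_\infty,$$

and there is $c>0$ with $r_k-r_\infty\ge c^k$ for all $k\ge1$.

In case (iii), coming within $\varepsilon$ of $r_\infty$ therefore takes at least a constant multiple of $\log(1/\varepsilon)$ stages. Inequality (7) with $k=1$ says that no adaptive convex penalty improves on the best coordinatewise transformation of the MLE by more than the factor $(1-\kappa)^2$.

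Our last result concerns (2) itself. Write $\mathrm{soft}(y;c)=\mathrm{sign}(y)(|y|-c)_+$.

**Theorem 3 (Limit of the ALASSO):** Assume (A) and fix $\lambda>0$. Let $B\sim\pi$, $U\sim N(0,s_0)$ and $Z\sim N(0,1)$ be independent, and set

$$\hat B=\mathrm{soft}\Big\{B+(1+\vartheta)U+\tau Z;\ \frac{\lambda}{\zeta|B+U|}\Big\},\qquad V=\hat B-B-U.$$

The equations

$$\vartheta s_0=\kappa E(VU),\qquad \tau^2+\vartheta^2s_0=\kappa EV^2,\qquad \zeta=1-\kappa P(\hat B\ne0) \tag{8}$$

have a unique solution with $\tau,\zeta>0$. If $\hat\beta$ minimizes (2), the empirical distribution of $(\beta_j,\tilde\beta_j,\hat\beta_j)$ converges to the law of $(B,B+U,\hat B)$, weakly and in second moments, in probability. In particular $L(\hat\beta)\to E(\hat B-B)^2$.

The recursion (6) can be read as follows. After stage $t$ the history is as informative as one observation $Y_s$ per coefficient. The variance $s$ is $\sigma^2$ plus $\kappa$ times the loss of the best affine combination of the fits. Convexity forces that combination to have slope at most one in the new observation, but it may depend freely on the old observation $Y_{s'}$. A point a fraction $\mu$ of the way from the old combination to the new one has slope at most $\mu$, and Pythagoras' theorem fixes its loss. This gives (5).

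The difficulty is that solving a convex program reveals a nonlinear function of $X$. Lemma 5 in Appendix B computes the joint density of the solution and of the part of $X'X$ that remains hidden, and bounds it by the density in a Gaussian model.

Several ingredients come from earlier work. The auxiliary optimization problem is that of Gordon (1988) and Thrampoulidis et al. (2015). Celentano and Montanari (2024) give a conditional version of Gordon's inequality for two regressions on one design. Our change of variables is of Kac–Rice type, a method applied to convex problems by Asgari, Montanari and Saeed (2025), and it uses the parametrization of Minty (1962). For linear queries, the Wishart remainder appears in Braverman et al. (2020), and orthogonalization in Montanari and Wu (2024).

## 4. Computation Algorithm and Parameter Tuning

### 4.1 Computation Algorithm

Suppose $s_t<s_{t-1}$; once equality occurs, the last fit can simply be repeated. Let $\mu_t$ attain the maximum in (5) at $(s_t,s_{t-1})$, and let $\eta_t$ be the corresponding minimizer in (4). Appendix A shows that $\mu_t>0$ and that $\eta_t$ is nondecreasing and $\mu_t$-Lipschitz in its first argument. Put

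$$\theta_t=1-s_t/s_{t-1},\qquad \zeta_t=1-(\kappa/\mu_t)E\,\partial_1\eta_t(Y_{s_t},Y_{s_{t-1}})\ \ge1-\kappa.$$

Set $\hat\beta_0=\hat Y_0=\tilde\beta$. The optimal procedure takes the following steps for $t=1,\dots,k$.

1. For each $j$, let $\phi_j$ be a closed convex function whose proximal map is the nondecreasing 1-Lipschitz function
$$T_j(y)=\hat\beta_{t-1,j}+\{\eta_t(y,\hat Y_{t-1,j})-\hat\beta_{t-1,j}\}/\mu_t.$$
2. With $m_{s_{t-1}}$ applied coordinatewise, compute
$$\bar b=\hat\beta_{t-1}+\{m_{s_{t-1}}(\hat Y_{t-1})-\hat\beta_{t-1}\}/\mu_t,$$
$$w=\sum_{i<t}l_il_i'(\bar b-\tilde\beta)+\zeta_t(1-\theta_t)(\hat Y_{t-1}-\hat\beta_{t-1}).$$
3. Solve (3) with $J_t(b)=\zeta_t\sum_j\phi_j(b_j)-w'b$.
4. Let $e_t$ be the normalized component of $\hat\beta_t-\tilde\beta$ orthogonal to $e_1,\dots,e_{t-1}$. With $S=X'X-\sum_{i<t}l_il_i'$, put $l_t=Se_t/(e_t'Se_t)^{1/2}$ and
$$\hat Y_t=(1-\theta_t)\hat Y_{t-1}+\theta_t\hat\beta_{t-1}+(n\theta_t)^{1/2}(s_{t-1}^{1/2}e_t-s_t^{1/2}l_t).$$

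The component in step 4 is nonzero with probability tending to one. Since $X'Xe_t$ is a linear combination of the scores, the step uses only the history.

### 4.2 Parameter Tuning

The events $\mathcal G_n$ do not depend on the procedure, and the bound in Theorem 1(i) is exponentially small. It therefore holds simultaneously for any $e^{o(n)}$ procedures. In particular, the lower bound $r_k$ remains valid when each stage selects its tuning parameters from a fixed grid of size $e^{o(n)}$. The selection may use BIC, GCV, cross-validation, or even the true loss.

## 5. Examples

Let $\pi$ put mass $1-\omega$ at zero and mass $\omega$ at $A>0$.

*Example 1: When adaptation helps.* The density of $Y_s$ is log-concave exactly when $\mathrm{Var}(B\mid Y_s)\le s$ everywhere. The largest value of this conditional variance is $A^2/4$. Since $s_\infty<s_0$, case (iii) of Theorem 2 holds whenever $A\ge2s_0^{1/2}$, that is, whenever the nonzero coefficients are at least two standard errors of the MLE.

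*Example 2: The signal strength that one stage needs.* Let $A^2=2h\sigma^2\log(1/\omega)$, and let $\omega\to0$ after $n\to\infty$. Estimating every coefficient by zero has loss $\omega A^2$. Least squares on the true support has loss asymptotic to $\omega\sigma^2$.

Suppose $h\sigma^2/s$ tends to a limit below one. At $Y_s=A+s^{1/2}Z$ the posterior odds of $B=A$ tend to zero, so $\mathrm{mmse}(s)\sim\omega A^2$. If the limit exceeds one, thresholding midway between $\{2s\log(1/\omega)\}^{1/2}$ and $A$ gives $\mathrm{mmse}(s)\le\omega^{1+c}$ for some $c>0$.

By (7), $r_1\le\omega A^2\to0$, so $s_1\to\sigma^2$. Using (7) again, for $1<h<1/(1-\kappa)$ we get

$$r_1\ge\{(1-\kappa)^2+o(1)\}\,\omega A^2,\qquad r_2\le\omega^{1+c}.$$

In this range every convex penalty built from the MLE has loss of at least the order of the zero estimator's, while two stages do better than least squares on the true support. For $h>1/(1-\kappa)$ one stage already has loss $o(\omega)$. For $h<1$ even $r_\infty$ is asymptotic to $\omega A^2$.

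## 6. Discussion

Under (A), and outside the log-concave case, an optimal adaptive penalty does strictly better than any fixed convex penalty. No fixed number of adaptive stages, however, matches Bayes AMP. Recursion (6) gives the exact value of each stage.

The results are limited to the normal linear model with independent Gaussian covariates, bounded i.i.d. coefficients, and $\kappa<1$. The optimal procedure uses $\pi$ and $\sigma$, and we do not claim that weighted $L_1$ penalties attain $r_k$. Correlated covariates, the case $p\ge n$, and other generalized linear models are not treated.

## Appendix A: *Proofs of Theorems 1-3*

Constants may depend on $\pi,\sigma,\kappa,k$ and $\varepsilon$, but not on the procedure. An array with $p$ rows *converges empirically* to a random vector if the empirical law of its rows converges to the law of that vector, weakly and in second moments, in probability. This is preserved by continuous maps of linear growth and by perturbations of norm $o_p(\sqrt n)$.

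### The scalar problem

For $s\le s'<\infty$ write $\Delta=s'-s$ and $\theta=\Delta/s'$. The Brownian bridge gives

$$Y_s=(1-\theta)Y_{s'}+\theta B+(\theta s)^{1/2}Z, \tag{A.1}$$

where $Z\sim N(0,1)$ is independent of $B$ and $(Y_v)_{v\ge s'}$.

**Lemma 1.**

(a) The infimum (4) is attained by an $\eta$ that is bounded by $M$, and nondecreasing and $\mu$-Lipschitz in $y$. If $s<s'$, it is jointly continuous and $E(\eta-B\mid Y_{s'})=0$. The functions $R_\mu(s,s')$, $F(s,s')$ and $R_1(s,\infty)$ are continuous. Also $R_\mu$ is convex and nonincreasing in $\mu$, with $R_0(s,s')=\mathrm{mmse}(s')$.

(b) For $\mu\le1$ we have $R_\mu(s,s')\ge(1-\mu\theta)^2\mathrm{mmse}(s')$, and

$$F(s,s')\ge\kappa\,\mathrm{mmse}(s')-\Delta+(1-\kappa)^2\Delta.$$

(c) $F(s,s')$ is nondecreasing in $s'$ and is at most $\kappa R_1(s,\infty)$. The last inequality is strict if $R_1(s,\infty)>\mathrm{mmse}(s)$.

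*Proof.* (a) We have $E(\eta-B)^2=\mathrm{mmse}(s)+E\{\eta-m_s(Y_s)\}^2$, and $m_s$ is nondecreasing and bounded by $M$. For $\eta\in\mathcal H_\mu$ and fixed $y'$, the function

$$y\mapsto\sup_z\,[\min\{\eta(z,y'),m_s(z)\}-\mu(z-y)_+]$$

is nondecreasing, is $\mu$-Lipschitz, and lies between $\eta(y,y')$ and $m_s(y)$. Truncating it at $\pm M$ moves it no further from $m_s$. So for each $y'$ we may minimize over a class that is compact under locally uniform convergence.

If $s<s'$, the conditional density of $Y_s$ is positive and depends continuously on $y'$ in total variation. The minimizer is therefore unique and continuous in $y'$. It is conditionally unbiased because $\mathcal H_\mu$ is closed under adding functions of $y'$.

Let $\varphi_{s'}$ be the $N(0,s')$ density. By (A.1),

$$R_\mu(s,s')=\int\min_f\int E[f\{\mu\theta b+\mu(\theta s)^{1/2}Z\}-b]^2\,\varphi_{s'}(y'-b)\,\pi(db)\,dy',$$

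where $f$ ranges over nondecreasing 1-Lipschitz functions bounded by $M$. This gives continuity and the value at $\mu=0$. The case $s'=\infty$ is the same without the outer integral. Convexity follows by averaging rules, and monotonicity by nesting of the classes.

(b) By (A.1), $B-E(\eta\mid B,Y_{s'})$ increases in $B$ at rate at least $1-\mu\theta$. Its variance given $Y_{s'}$ is thus at least $(1-\mu\theta)^2\mathrm{Var}(B\mid Y_{s'})$, which proves the first claim. Since $\mathrm{mmse}(s')\le s'$, it follows that $R_\mu\ge\mathrm{mmse}(s')-2\mu\Delta$. Now take $\mu=1-\kappa$ in (5).

(c) The case $s=s'$ is clear, because $F(s,s)=\kappa\,\mathrm{mmse}(s)$. Let $s<s'<s''$, $\Delta_1=s''-s$, $\nu\in[0,1]$ and $\nu_1=\nu\Delta/\Delta_1$. The variable

$$\nu(Y_{s'}-Y_s)-\nu_1(Y_{s''}-Y_s)$$

is centered, is independent of $(B,Y_s,Y_{s''})$, and has variance $v=\nu^2\Delta-\nu_1^2\Delta_1$. Add it to a rule in $\mathcal H_{1-\nu_1}$ based on $(Y_s,Y_{s''})$, and average over the independent increment $Y_{s''}-Y_{s'}$. The result is a rule in $\mathcal H_{1-\nu}$ based on $(Y_s,Y_{s'})$. Hence $R_{1-\nu}(s,s')\le R_{1-\nu_1}(s,s'')+v$, that is,

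$$\kappa R_{1-\nu}(s,s')-\nu^2\Delta\le\kappa R_{1-\nu_1}(s,s'')-\nu_1^2\Delta_1-(1-\kappa)v.$$

This proves monotonicity. Adding only $\nu(Y_{s'}-Y_s)$ to a rule based on $Y_s$ bounds the left side by $\kappa R_1(s,\infty)-(1-\kappa)\nu^2\Delta$.

So $F(s,s')\le\kappa R_1(s,\infty)$, and equality forces $R_1(s,s')=R_1(s,\infty)$. In that case the minimizer $\eta$ for $s'=\infty$ satisfies $E\{\eta(Y_s)-m_s(Y_s)\mid Y_{s'}\}=0$. Gaussian convolution is injective, so $\eta=m_s$ and $R_1(s,\infty)=\mathrm{mmse}(s)$. ∎

### Proof of Theorem 2

Call $s$ *feasible from* $s'$ if $\sigma^2+F(s,s')\le s\le s'$. Since $\mathrm{mmse}(s)<s$, we have $s_\infty<s_0$. Also $s>\sigma^2+\kappa\,\mathrm{mmse}(s)$ for every $s>s_\infty$.

(i) Suppose $s_{k-1}\ge s_\infty$. Then $s_{k-1}$ is feasible from itself, while no $s\le\sigma^2$ is feasible. So $s_k$ exists and is the smallest value feasible from $s_{k-1}$. If $s_k<s_\infty$, then $s_k$ is feasible from $s_\infty$ by Lemma 1(c). Lemma 1(b) would then give

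$$s_\infty\ge\sigma^2+\kappa\,\mathrm{mmse}(s_\infty)+(1-\kappa)^2(s_\infty-s_k),$$

which is false. Thus $s_k\ge s_\infty$ for all $k$. The limit of $s_k$ solves $s=\sigma^2+F(s,s)$, so it is $s_\infty$. Finally, (7) follows from $\kappa r_k=F(s_k,s_{k-1})$, Lemma 1(a,b), and $s_k/s_{k-1}\ge\sigma^2/s_0=1-\kappa$.

(ii) Linear shrinkage gives $R_1(s_0,\infty)<s_0$, so $s_{\rm fix}<s_0$. By Lemma 1(c), $s_{\rm fix}$ is feasible from $s_0$. Hence $s_{\rm fix}\ge s_1\ge s_\infty$ in all cases. If $f_s$ is the density of $Y_s$, then $m_s'=1+s(\log f_s)''$. So $f_s$ is log-concave if and only if $R_1(s,\infty)=\mathrm{mmse}(s)$. If this holds at $s_\infty$, then $s_{\rm fix}\le s_\infty$.

(iii) Here $R_1(s_{\rm fix},\infty)>\mathrm{mmse}(s_{\rm fix})$, since equality would make $s_{\rm fix}=s_\infty$ and $f_{s_\infty}$ log-concave. Lemma 1(c) and continuity then give $s_1<s_{\rm fix}$.

Suppose $s_{k-1}>s_\infty$. Then $s_{k-1}>\sigma^2+F(s_{k-1},s_{k-1})$, so $s_k<s_{k-1}$. If $s_k=s_\infty$, then $R_1(s_\infty,s_{k-1})=\mathrm{mmse}(s_\infty)$. This makes $m_{s_\infty}$ 1-Lipschitz, a contradiction.

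For the rate, choose a bounded interval and $\delta>0$ such that $m_s'\ge1+\delta$ on the interval for all $s$ near $s_\infty$. There $m_s-\eta(\cdot,y')$ has slope at least $\delta$ for every $\eta\in\mathcal H_1$. Take $y'$ in the middle half of the interval and $\Delta$ small. The square of this function has integral at least $c\Delta^{3/2}$ over $|y-y'|\le\Delta^{1/2}$, and on that set $(Y_s,Y_{s'})$ has density at least $c\Delta^{-1/2}$. Hence $R_1(s,s')\ge\mathrm{mmse}(s)+c\Delta$ near $s_\infty$. For large $k$ this gives

$$s_k-s_\infty\ge\kappa R_1(s_k,s_{k-1})-\kappa\,\mathrm{mmse}(s_\infty)\ge\kappa c\,(s_{k-1}-s_k).$$

So the ratio $(s_k-s_\infty)/(s_{k-1}-s_\infty)$ is bounded away from zero. ∎

### Reduction to a Gaussian model

Put $G=X'X$ and $u=\tilde\beta-\beta$. The residual sum of squares is independent of $(\beta,u,G)$, so we condition on it and on any external randomization. With $v=b-\tilde\beta$, the loss in (3) is $\frac12v'Gv$ plus a constant, and the score is $-Gv$.

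We decompose $G$ along the procedure. Start with $V_0=\{0\}$ and $S_0=G$. Suppose

$$G=\sum_{i<t}l_il_i'+S_{t-1},$$

where $S_{t-1}$ is positive semidefinite with kernel $V_{t-1}$. Let $P_{t-1}$ be the projection on $V_{t-1}^\perp$. Then $x_t=P_{t-1}(\hat\beta_t-\tilde\beta)$ minimizes $\frac12x'S_{t-1}x+\rho_t(x)$ over $V_{t-1}^\perp$, where

$$\rho_t(x)=\min\Big\{J_t(\tilde\beta+v)+\tfrac12\sum_{i<t}(l_i'v)^2:\ P_{t-1}v=x\Big\}.$$

The quadratic is positive definite on $V_{t-1}$, so $\rho_t$ is closed, proper and convex.

If zero minimizes $\rho_t$, the stage reveals nothing. We call it *idle*, and redefine $x_t$ by replacing $\rho_t$ with the indicator of a unit vector in $V_{t-1}^\perp$. In all cases $x_t\ne0$. Define

$$e_t=\frac{x_t}{\|x_t\|},\quad l_t=\frac{S_{t-1}e_t}{(e_t'S_{t-1}e_t)^{1/2}},\quad S_t=S_{t-1}-l_tl_t',\quad V_t=V_{t-1}+\mathbb Re_t.$$

The vectors $\tilde\beta$ and $(x_i,l_i)_{i\le t}$ determine the history, and from now on we include them in it. We have $\hat\beta_t\in\tilde\beta+V_t$. Also $x'S_tx=\min\{v'Gv:P_tv=x\}$, so the nonzero eigenvalues of $S_t$ lie between the extreme eigenvalues of $G$. Put

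$$a_t=e_t'u/\sqrt n,\qquad q_t=\sigma^2+\|P_tu\|^2/n.$$

Then $q_t=q_{t-1}-a_t^2$ and

$$\|\hat\beta_k-\beta\|^2\ge n(q_k-\sigma^2). \tag{A.2}$$

The vector $u$ is spherically symmetric and independent of $\beta$, and $\|u\|^2/p\to s_0$. So $(\beta,u)$ converges empirically to $(B,U)$, and $q_0\to s_0$.

Let $\mathcal G_n$ be the event that $|q_0-s_0|\le\delta_n$ and that the eigenvalues of $G$ lie in $[c_0,C_0]=[(1-\sqrt\kappa)^2/2,\,5]$. Take $\delta_n\ge n^{-1/3}$ tending to zero so slowly that $P(\mathcal G_n)\to1$, and that $|q_0-s_0|\le\delta_n$ also has probability tending to one when $u\sim N(0,s_0I)$.

Fix a deterministic $a^\circ\in\mathbb R^k$ such that $q_t^\circ=s_0-\sum_{i\le t}(a_i^\circ)^2\ge\sigma^2/2$ for all $t$. Its *cell* is the event

$$\mathcal A=\{|q_0-s_0|\le\delta_n,\ \max_t|a_t-a_t^\circ|\le\delta_n\}.$$

Polynomially many cells cover $\mathcal G_n$. For the fixed cell, define

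$$\alpha_t=(q_{t-1}^\circ/q_t^\circ)^{1/2},\qquad\psi_t=\alpha_ta_t^\circ/q_{t-1}^\circ,\qquad\xi_t=\alpha_te_t-l_t.$$

**Lemma 2.** The vectors $\tilde\beta,\xi_1,\dots,\xi_t$ determine the history after stage $t$. Let $P^\circ$ be the law under which $\beta\sim\pi^{\otimes p}$, $u\sim N(0,s_0I)$ and $\gamma_1,\dots,\gamma_k\sim N(0,I_p)$ are independent, and

$$\xi_t=n^{-1/2}P_{t-1}(\psi_tu+\gamma_t).$$

If this produces a value of $\xi_t$ that is impossible in the original model, the run is stopped and the events below are taken to fail. Then, uniformly over procedures, cells, and events $\mathcal E$ determined by $(\beta,u,\xi_1,\dots,\xi_k)$,

$$P(\mathcal E\cap\mathcal A\cap\mathcal G_n)\le e^{o(n)}P^\circ(\mathcal E\cap\mathcal A)+\exp(-n^{6/5})$$

for large $n$.

The proof is in Appendix B. To use the lemma we need an exponential bound in the Gaussian model.

**Lemma 3.** Let $Y'_1,\dots,Y'_p$ be independent copies of $Y_{s'}$, measurable with respect to a $\sigma$-field $\mathcal F$. Given $\mathcal F$, let the $\beta_j$ be independent, with the laws of $B$ given $Y_{s'}=Y_j'$. Put $Y=(1-\theta)Y'+\theta\beta+(\theta s)^{1/2}\gamma$, with $\gamma\sim N(0,I_p)$ independent of the rest. If $\Psi:\mathbb R^p\to\mathbb R^p$ is $\mathcal F$-measurable and $\mu$-Lipschitz, then for large $p$,

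$$P\{\|\Psi(Y)-\beta\|^2/p\le R_\mu(s,s')-\varepsilon\}\le e^{-cp},$$

uniformly in $\mu\le1$, $s\le s_0$ and $s'\ge s$. This includes $s'=\infty$, with $\mathcal F$ trivial and $Y=\beta+s^{1/2}\gamma$.

*Proof.* Put $H=\|\Psi(Y)-\beta\|$. With the other coordinates fixed, $\Psi_j$ is a $\mu$-Lipschitz function of $Y_j$. So $E(H^2\mid\mathcal F)\ge\sum_jr(Y_j')$, where $r(y')\in[0,M^2]$ is the conditional minimum in (4). By Hoeffding's inequality this sum exceeds $p(R_\mu-\varepsilon/2)$ except with exponentially small probability.

Now condition on $\mathcal F$. The variable $H$ is $s_0^{1/2}$-Lipschitz in $\gamma$, so $H-E_\gamma H$ is sub-Gaussian. Changing $j$ coordinates of $\beta$ changes $E_\gamma H$ by at most $4M\sqrt j$. By concentration of product measures in Hamming distance, for each $\delta>0$ the variable $E_\gamma H$ lies within $\delta\sqrt p$ of its median except with exponentially small probability. Consequently $E(H^2\mid\mathcal F)^{1/2}$ is within $o(\sqrt p)$ of that median, and the claim follows. ∎

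### Proof of Theorem 1(i)

*Step 1: a violated inequality.* If each $q_t^\circ$ is feasible from $q_{t-1}^\circ$, then $q_t^\circ\ge s_t$ for all $t$. Indeed, suppose $q_{t-1}^\circ\ge s_{t-1}$. Either $q_t^\circ\ge s_{t-1}\ge s_t$, or $q_t^\circ$ is feasible from $s_{t-1}$ by Lemma 1(c).

By continuity and compactness, there is therefore $\varepsilon_1>0$ with the following property. Every cell with $q_k^\circ\le s_k-\varepsilon$ has a stage $t$ and a $\mu\in[0,1]$ such that

$$q_t^\circ-\sigma^2+(1-\mu)^2(a_t^\circ)^2\le\kappa R_\mu(q_t^\circ,q_{t-1}^\circ)-\varepsilon_1. \tag{A.3}$$

By (A.2), it suffices to show that $P(\mathcal A\cap\mathcal G_n)\le e^{-cn}$ for such a cell. Consider

$$b^\circ=\tilde\beta-\sqrt n\sum_{i<t}a_i^\circ e_i-\mu\sqrt n\,a_t^\circ e_t.$$

On $\mathcal A$ we have $b^\circ-\beta=P_tu+(1-\mu)\sqrt n\,a_te_t+o(\sqrt n)$. So $\|b^\circ-\beta\|^2/n$ equals the left side of (A.3) up to $o(1)$.

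*Step 2: $e_t$ is nearly a 1-Lipschitz function of $\xi_t/\alpha_t$.* Drop the index $t$, and write $S=S_{t-1}$ and $x^0=\mathrm{prox}_\rho(0)$. We have $-Sx\in\partial\rho(x)$ and $-x^0\in\partial\rho(x^0)$. On $\mathcal G_n$, monotonicity of $\partial\rho$ gives

$$c_0\|x\|^2+\|x^0\|^2\le(1+C_0)\|x\|\,\|x^0\|.$$

Thus $\|x\|/\|x^0\|$ lies in a fixed compact subset of $(0,\infty)$, and so does $\alpha l'e$. Choose $(\omega,\zeta)$ approximating $(\|x\|,\alpha l'e)$ with relative error $O(1/n)$. It can be taken from a grid of $O(n^2)$ points determined by the history before stage $t$.

Now $x=\mathrm{prox}_{\rho/\zeta}(x-Sx/\zeta)$ and $Sx=\|x\|(l'e)l$, with $\|l\|^2\le C_0$. Hence $(x-Sx/\zeta)/\omega=\xi/\alpha+O(1/n)$, and

$$e=\Pi(\xi/\alpha)+O(1/n),\qquad\Pi(z)=\omega^{-1}\mathrm{prox}_{\rho/\zeta}(\omega z). \tag{A.4}$$

Each map $\Pi$ is 1-Lipschitz. Let $\mathcal E$ be the event that (A.4) holds for some grid point. It contains $\mathcal G_n$.

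*Step 3: the Gaussian model.* Under $P^\circ$, let $\mathcal F_t$ be generated by $\tilde\beta$ and $\psi_iu+\gamma_i$ for $i\le t$. It contains the history. Equivalently, it is generated by $\tilde\beta$ and the observations $\psi_i\beta-\gamma_i$. These have independent Gaussian errors and precisions $\psi_i^2=1/q_i^\circ-1/q_{i-1}^\circ$.

Let $Y^{(t)}$ be the precision-weighted mean of these observations, which is sufficient for $\beta$. With $\theta=1-q_t^\circ/q_{t-1}^\circ$, we have $Y^{(0)}=\tilde\beta$ and

$$\begin{aligned}Y^{(t)}&=(1-\theta)Y^{(t-1)}+\theta\beta-(a_t^\circ/\alpha_t)\gamma_t\\&=(1-\theta)Y^{(t-1)}+\theta\tilde\beta-(a_t^\circ/\alpha_t)(\psi_tu+\gamma_t).\end{aligned}$$

Since $(a_t^\circ/\alpha_t)^2=\theta q_t^\circ$, the first line is the setting of Lemma 3 with $(s,s')=(q_t^\circ,q_{t-1}^\circ)$. By the second line, $\sqrt n\,a_t^\circ\,\Pi(\xi_t/\alpha_t)$ is an $\mathcal F_{t-1}$-measurable 1-Lipschitz function of $Y^{(t)}$.

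So on $\mathcal E$, the vector $b^\circ$ is within $o(1)$ of $\Psi(Y^{(t)})$ for one of $O(n^2)$ maps $\Psi$ that are $\mathcal F_{t-1}$-measurable and $\mu$-Lipschitz. Step 1 and Lemma 3 give $P^\circ(\mathcal E\cap\mathcal A)\le e^{-cn}$. Lemma 2 and a union bound over cells prove the first assertion.

*Step 4: the other two assertions.* An estimator computed from the final history is $\mathcal F_k$-measurable. On each remaining cell, Lemma 3 with $\mu=0$ bounds its loss below by $\mathrm{mmse}(q_k^\circ)-\varepsilon$. Since mmse is continuous and increasing, the second assertion follows from Lemma 2.

Finally let $J$ be a fixed penalty, and suppose $L(\hat\beta_1)<r_{\rm fix}-\varepsilon$. As $r_{\rm fix}<s_0$, on $\mathcal G_n$ the stage is not idle and $\|x_1\|=O(\sqrt n)$. Approximate $(\|x_1\|/\sqrt n,\ \alpha_1l_1'e_1)$ by a point $(\omega,\zeta)$ of a deterministic grid of mesh $1/n$. As in Step 2,

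$$\hat\beta_1=\mathrm{prox}_{J/\zeta}(\tilde\beta+\sqrt n\,\omega\xi_1/\alpha_1)+o(\sqrt n).$$

Under $P^\circ$ the argument is $\beta$ plus independent Gaussian noise of variance

$$s=(1+\omega a_1^\circ/s_0)^2s_0+\omega^2/\alpha_1^2=s_0+2\omega a_1^\circ+\omega^2.$$

On the cell, $s=\sigma^2+\kappa L(\hat\beta_1)+o(1)$, so $s$ stays a fixed distance below $s_{\rm fix}$. By continuity $\sigma^2+\kappa R_1(s,\infty)-s$ is bounded below by a positive constant. Lemma 3 with $s'=\infty$ and Lemma 2 finish the proof. ∎

### Identifying the solution

Fix a stage $t$ and write $P=P_{t-1}$ and $q=q_{t-1}$. On $V_{t-1}^\perp$ define

$$\|x\|_*^2=\|x\|^2-(x'u)^2/(nq).$$

This is a Euclidean norm, and it is at least $(\sigma^2/q)^{1/2}\|x\|$. Let $\hat\alpha=(q/q_t)^{1/2}$ and $\hat\psi=\hat\alpha a_t/q$. The gradient of $\|\cdot\|_*$ at $x_t$ is $\hat\alpha e_t-\hat\psi Pu/\sqrt n$. Define

$$\hat\gamma=\sqrt n(\hat\alpha e_t-l_t)-\hat\psi Pu, \tag{A.5}$$

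$$h(x)=\|x\|_*-\hat\gamma'x/\sqrt n,\qquad Q(v)=\tfrac12\sum_{i<t}(l_i'v)^2+\tfrac12h(Pv)^2.$$

For $x=Pv\ne0$,

$$\nabla Q(v)=\sum_{i<t}l_il_i'v+\frac{h(x)}{\|x\|_*}\Big\{x-\frac{x'u}{nq}Pu-\frac{\|x\|_*}{\sqrt n}\hat\gamma\Big\}. \tag{A.6}$$

**Lemma 4.** (a) Suppose an array determined by $\beta$ and the history before stage $t$ converges empirically to $H$. With $\hat\gamma$ appended, it converges empirically to $(H,Z)$, where $Z\sim N(0,1)$ is independent of $H$.

(b) If the distance from $-\nabla Q(b^*-\tilde\beta)$ to $\partial J_t(b^*)$ is $o_p(\sqrt n)$, then $\|\hat\beta_t-b^*\|=o_p(\sqrt n)$.

*Proof.* (a) Under $P^\circ$, on the cell, $\hat\gamma=P\gamma_t+o(\sqrt n)$. The vector $\gamma_t$ is independent of the array and of $P$, and $I-P$ has rank less than $k$. Denote the rows of the array by $H_j$, and let $f$ be bounded and Lipschitz. On the cell, each of

$$p^{-1}\sum_j\{f(H_j,\hat\gamma_j)-E_Zf(H_j,Z)\}\qquad\text{and}\qquad\|\hat\gamma\|^2/p-1$$

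exceeds $\varepsilon$ in absolute value with exponentially small $P^\circ$-probability. Apply Lemma 2 and sum over cells.

(b) By construction $\nabla h(x_t)=l_t$, and by homogeneity $h(x_t)=l_t'x_t$. So the gradient of $h^2/2$ at $x_t$ is $S_{t-1}x_t$. Its gradient at zero is zero. Whether or not the stage is idle, it follows that $\hat\beta_t$ is a stationary point of $Q(b-\tilde\beta)+J_t(b)$. It remains to show that $Q$ is strongly convex, with a fixed constant, with probability tending to one.

The squared dual norm of $\hat\gamma/\sqrt n$ is $\|\hat\gamma\|^2/n+(\hat\gamma'u)^2/(n\sigma)^2$. By (a) it tends to $\kappa<1$. So in coordinates orthonormal for $\|\cdot\|_*$, we have $h(z)=\|z\|-c'z$ with $\|c\|$ bounded away from one. With $e=z/\|z\|$, the Hessian of $h^2/2$ is

$$(e-c)(e-c)'+(1-c'e)(I-ee'),$$

which is uniformly positive definite. On $\mathcal G_n$ we also have $\sum_{i<t}(l_i'v)^2+C_0\|Pv\|^2\ge v'Gv\ge c_0\|v\|^2$. Together these give strong convexity of $Q$. ∎

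### Proof of Theorem 1(ii)

At stage $t$ write $s=s_t$, $s'=s_{t-1}$, and drop the index from $\mu_t,\eta_t,\theta_t,\zeta_t$. We may assume $\Delta=s'-s>0$.

*Step 1: the limiting variables.* Put $g(\nu)=\kappa R_\nu(s,s')-(1-\nu)^2\Delta$. As $R_\nu$ is nonincreasing, $\mu$ maximizes $g$ over $[0,\infty)$, and $g(\mu)=s-\sigma^2$. Lemma 1(b) gives $g(\mu)>g(0)$, so $\mu>0$. Define $B_0=Y_{s_0}$ and

$$D_t=\{\eta(Y_s,Y_{s'})-B_{t-1}\}/\mu,\qquad B_t=B_{t-1}+D_t.$$

We claim that the $D_i$ are mutually orthogonal and that

$$\kappa E(B_t-B)^2=s-\sigma^2,\qquad\kappa ED_t^2=\Delta,\qquad E\{(B_t-B)D_i\}=0\quad(i\le t). \tag{A.7}$$

The induction starts from $\kappa E(B_0-B)^2=\kappa s_0=s_0-\sigma^2$. For the inductive step consider the quadratic

$$\bar g(\nu)=\kappa E(B_{t-1}+\nu D_t-B)^2-(1-\nu)^2\Delta.$$

The rule $B_{t-1}+\nu D_t$ has slope at most $\nu$ in $Y_s$. Given $Y_{s'}$, the earlier observations are independent of $(B,Y_s)$. Hence $\bar g\ge g$ on $[0,\infty)$, with equality at $\mu$.

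A convex function touched from above by a smooth function is differentiable at the point of contact. Applied to $R_\nu$, this gives $\bar g'(\mu)=g'(\mu)=0$. The inductive hypothesis gives $\bar g(0)=s-\sigma^2=\bar g(\mu)$. A quadratic with these two properties is constant, so

$$\kappa ED_t^2=\kappa E\{D_t(B-B_{t-1})\}=\Delta.$$

For $i<t$, the variable $D_i$ is orthogonal to $\eta-B$ by Lemma 1(a), and to $B-B_{t-1}$ by induction. It is thus orthogonal to $D_t$, and the claim follows.

*Step 2: the procedure.* We show by induction that $(\beta,\hat Y_0,\hat\beta_0,\dots,\hat Y_t,\hat\beta_t)$ converges empirically to $(B,Y_{s_0},B_0,\dots,Y_{s_t},B_t)$. This holds for $t=0$. Write $\approx$ for equality up to $o_p(\sqrt n)$ in norm. The inductive hypothesis and (A.7) give

$$\sqrt n\,e_i\approx\frac{\hat\beta_i-\hat\beta_{i-1}}{(s_{i-1}-s_i)^{1/2}}\quad(i<t),\qquad Pu\approx\hat\beta_{t-1}-\beta,\qquad q\to s'.$$

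Define the candidate

$$Y^*=(1-\theta)\hat Y_{t-1}+\theta\beta+(\theta s)^{1/2}\hat\gamma,\qquad b_j^*=T_j(Y_j^*).$$

By Lemma 4(a) and (A.1), $(Y^*,b^*)$ converges empirically to $(Y_s,B_t)$, jointly with the past. Put $x=P(b^*-\tilde\beta)$. By (A.7) and Gaussian integration by parts,

$$x\approx b^*-\hat\beta_{t-1},\qquad\frac{x'u}{n}\to-\Delta,\qquad\frac{\|x\|_*^2}{n}\to\theta s,\qquad\frac{h(x)}{\|x\|_*}\to\zeta.$$

Substituting in (A.6) yields

$$\nabla Q(b^*-\tilde\beta)\approx\zeta(b^*-Y^*)+w+\sum_{i<t}l_il_i'(b^*-\bar b).$$

The empirical limit of $b^*-\bar b$ is $\{\eta-m_{s'}(Y_{s'})\}/\mu$, which has mean zero given the earlier observations. By step 4 of the algorithm, each $\sqrt n\,l_i$ is approximately a fixed linear combination of the earlier $\hat Y$'s and $\hat\beta$'s. So the last sum is $o_p(\sqrt n)$. Since $\zeta(Y^*-b^*)-w\in\partial J_t(b^*)$, Lemma 4(b) gives $\hat\beta_t\approx b^*$.

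In particular the stage is not idle with probability tending to one, and $a_t\to-\Delta^{1/2}$ and $q_t\to s$. Hence $(\theta s)^{1/2}\hat\psi\to-\theta$, and (A.5) gives $\hat Y_t\approx Y^*$. This completes the induction. Therefore $L(\hat\beta_k)\to r_k$ by (A.7), and $L\{m_{s_k}(\hat Y_k)\}\to\mathrm{mmse}(s_k)$. ∎

### Proof of Theorem 3

Give the square integrable functions $V$ of $(B,U,Z)$ the inner product $\kappa E(V_1V_2)$. Put $\|V\|_*^2=\kappa EV^2-\{\kappa E(VU)\}^2/s_0$, and consider the functional

$$\tfrac12\{\|V\|_*-\kappa E(ZV)\}^2+\kappa\lambda E\frac{|B+U+V|}{|B+U|}.$$

The first term is strongly convex by the argument in Lemma 4(b). The second is convex, lower semicontinuous, and finite at $V=0$. So there is a unique minimizer. It is nonzero, because $V=-\delta(B+U)$ does better than zero for small $\delta>0$.

The gradient of the first term is $\zeta(V-\vartheta U-\tau Z)$, where

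$$\vartheta=\kappa E(VU)/s_0,\qquad\tau=\|V\|_*>0,\qquad\zeta=1-\kappa E(ZV)/\tau\ge1-\sqrt\kappa.$$

The subdifferential of the second term is computed pointwise. Thus $V$ is the minimizer if and only if $B+U+V$ is given by the soft thresholding formula with these parameters. Gaussian integration by parts gives $E(ZV)=\tau P(\hat B\ne0)$, so the parameter equations are (8). This proves existence and uniqueness.

Define $b_j^*$ by the same formula with $(\beta_j,u_j,\hat\gamma_j)$ in place of $(B,U,Z)$. The formula has linear growth, and it is continuous if we give it the value zero when $B+U=0$. By Lemma 4(a) and (A.6) with $t=1$,

$$\nabla Q(b^*-\tilde\beta)=\zeta(b^*-\tilde\beta-\vartheta u-\tau\hat\gamma)+o_p(\sqrt n).$$

The negative of the leading term is a subgradient of the ALASSO penalty at $b^*$. Lemma 4(b) gives $\|\hat\beta-b^*\|=o_p(\sqrt n)$, and the theorem follows. ∎

## Appendix B: *Gaussian Comparison for Densities*

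Let $\mathcal W(N)$ denote the law of a sum of $N$ outer products of independent $N(0,I/n)$ vectors on a given Euclidean space.

**Lemma 5.** Let $S\sim\mathcal W(N)$ on $\mathbb R^d$, where $2\le d\le\min(N,n)$ and $N=n+O(1)$. Let $\rho$ be closed, proper and convex, and not minimized at zero. Let $\alpha$ lie in a fixed compact subset of $(0,\infty)$. Define $x$ as the minimizer of $\frac12x'Sx+\rho(x)$, and put

$$e=\frac{x}{\|x\|},\qquad l=\frac{Se}{(e'Se)^{1/2}},\qquad S^+=S-ll',\qquad\xi=\alpha e-l.$$

Then $\xi$ determines $x$ and $l$. For large $n$, uniformly in $\rho$ and in measurable $f\ge0$,

$$E\{f(\xi,S^+);\ c_0I\preceq S\preceq C_0I\}\le e^{n(\alpha^2-1-\log\alpha^2)/2+O(n^{3/4})}E_0f+e^{-n^{5/4}/9}\sup f.$$

Under $E_0$, we have $\xi\sim N(0,I/n)$ and, given $\xi$, $S^+\sim\mathcal W(N-1)$ on $e^\perp$. Impossible values of $\xi$ contribute zero.

*Proof. Step 1: the exact density.* Put $g=Sx$ and $w=x-g$. Optimality says that $x=\mathrm{prox}_\rho(w)$ and $g=x-w$. Conversely, these two equations define $x$, $g$, $e$ and $l=g/(x'g)^{1/2}$ as locally Lipschitz functions of $w$ on the open set where $x'g>0$. For almost every $w$, the derivative $K$ of $\mathrm{prox}_\rho$ is symmetric with $0\preceq K\preceq I$. Write

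$$z=l'e>0,\qquad\zeta=\alpha z,\qquad P_\perp=I-ee',$$

and, for positive semidefinite $A$,

$$\mathcal D(A)=\det\{(ll'+A)K+I-K\}=\det\{K^{1/2}(ll'+A)K^{1/2}+I-K\}.$$

Let $S^+$ range over the matrices that vanish on $e$ and are positive definite on $e^\perp$. The map $(w,S^+)\mapsto S=ll'+S^+$ is a bijection onto the positive definite cone, because $Sx=g$. Locally we identify $e^\perp$ with $\mathbb R^{d-1}$ by an isometry that is smooth in $e$. The map is then locally Lipschitz, so the change of variables formula applies.

Varying $S^+$ changes only the block of $S$ on $e^\perp$, with unit Jacobian. Varying $w$ gives $(dS)x=-(SK+I-K)\,dw$. The derivative is therefore block triangular, and its Jacobian is

$$\|x\|^{-d}\,\mathcal D(S^+). \tag{B.1}$$

Next consider $H(x,\xi)=\frac12(\alpha\|x\|-\xi'x)_+^2$, which is convex in $x$. At $\xi=\alpha e-l$ we have

$$\nabla_xH=(l'x)l=g,\qquad\nabla_x^2H=ll'+\zeta P_\perp\succ0,\qquad\partial_\xi\nabla_xH=-\{lx'+(l'x)I\}.$$

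So $x$ is the unique minimizer of $H(\cdot,\xi)+\rho$. Hence $\xi$ determines $x$, $l$ and $w$. Differentiating $g=\nabla_xH$ gives

$$\{lx'+(l'x)I\}\,d\xi=\{(ll'+\zeta P_\perp)K+I-K\}\,dw.$$

The injective map $w\mapsto\xi$ therefore has Jacobian

$$\frac{\mathcal D(\zeta P_\perp)}{2(z\|x\|)^d}>0. \tag{B.2}$$

For any fixed unit vector $e$, Bartlett's decomposition writes the density of $\mathcal W(N)$ at $S$ as

$$(2z^d)^{-1}\,\chi(z)\,\varphi^{(d-1)}(P_\perp l)\,f_{N-1}(S^+).$$

Here $\varphi^{(j)}$ is the $N(0,I_j/n)$ density, $f_{N-1}$ is the $\mathcal W(N-1)$ density on $e^\perp$, and

$$\chi(z)=2(n/2)^{N/2}z^{N-1}e^{-nz^2/2}/\Gamma(N/2).$$

Also $\varphi^{(d)}(\xi)=\varphi^{(1)}(\alpha-z)\,\varphi^{(d-1)}(P_\perp l)$. Combining these facts with (B.1) and (B.2), the density of $(\xi,S^+)$ relative to the law defining $E_0$ is

$$\Lambda=\frac{\chi(z)}{\varphi^{(1)}(\alpha-z)}\cdot\frac{\mathcal D(S^+)}{\mathcal D(\zeta P_\perp)}. \tag{B.3}$$

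*Step 2: the mean of the determinant.* On the event in the lemma, $z^2=e'Se\in[c_0,C_0]$. Fix such a value of $\xi$, and put $\delta=n^{-1/4}$. Write

$$\mathcal D\{(\delta+\tau)P_\perp\}=\sum_jb_j\tau^j,$$

where the $b_j$ are nonnegative. A determinant is affine along rank one perturbations, so averaging over one Gaussian outer product applies the operator $1+n^{-1}\partial_\tau$. Applying it $N-1$ times,

$$E_0\{\mathcal D(S^++\delta P_\perp)\mid\xi\}=\sum_jb_j\frac{(N-1)!}{(N-1-j)!\,n^j}.$$

Use $1/i!\le e^{n\zeta}(n\zeta)^{-i}$, and put $C_n=(N-1)!\,e^{n\zeta}(n\zeta)^{1-N}$. The sum is at most

$$C_n\mathcal D\{(\delta+\zeta)P_\perp\}\le C_n(1+\delta/\zeta)^d\,\mathcal D(\zeta P_\perp)=C_ne^{O(n^{3/4})}\,\mathcal D(\zeta P_\perp).$$

In the product of $C_n$ with the first factor of (B.3), all terms in $z$ cancel. By Stirling's formula,

$$\frac{C_n\,\chi(z)}{\varphi^{(1)}(\alpha-z)}=\frac{2(n/2)^{N/2}(N-1)!}{\Gamma(N/2)\,(n\alpha)^{N-1}}\Big(\frac{2\pi}{n}\Big)^{1/2}e^{n\alpha^2/2}=e^{n(\alpha^2-1-\log\alpha^2)/2+O(\log n)}.$$

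*Step 3: its fluctuations.* Write $S^+=A'A$, where the rows of $A$ are independent $N(0,P_\perp/n)$. The gradient of $\log\mathcal D(A'A+\delta P_\perp)$ in $A$ is $2AT$, where

$$T=P_\perp K^{1/2}\{K^{1/2}(ll'+A'A+\delta P_\perp)K^{1/2}+I-K\}^{-1}K^{1/2}P_\perp.$$

On $e^\perp$ we have $0\preceq T\preceq(A'A+\delta I)^{-1}$, so $\|AT\|_F^2\le\mathrm{tr}\,T\le d/\delta$. As a function of standard normal variables, the log determinant is thus $2\delta^{-1/2}$-Lipschitz. By Gaussian concentration it exceeds its mean by $n^{3/4}$ with probability at most $\exp(-n^{5/4}/8)$.

We have $\mathcal D(S^+)\le\mathcal D(S^++\delta P_\perp)$. Outside the exceptional set, Jensen's inequality and Step 2 therefore give

$$\Lambda\le e^{n(\alpha^2-1-\log\alpha^2)/2+O(n^{3/4})}.$$

On the event in the lemma $S^+\preceq C_0P_\perp$, so (B.3) gives $\Lambda\le e^{O(n)}$ on the exceptional set as well. This proves the lemma. ∎

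### Proof of Lemma 2

The first assertion follows from Lemma 5 by induction. On $V_t^\perp$, define the *tilted* law $\mathcal W_u(N)$ to have density

$$(q_t/\sigma^2)^{N/2}\exp\{-u'Su/(2\sigma^2)\}$$

relative to $\mathcal W(N)$. The chi-squared moment generating function shows that this integrates to one.

We have $G\sim\mathcal W(n)$ and $u\mid G\sim N(0,\sigma^2G^{-1})$, independently of $\beta$. The factor $\det(G)^{1/2}$ in the normal density adds one degree of freedom. So given $(\beta,u)$, the matrix $G$ has law $\mathcal W_u(n+1)$, and $u$ has density proportional to $q_0^{-(n+1)/2}$.

On the shell $|q_0-s_0|\le\delta_n$, this density and the $N(0,s_0I)$ density each vary by a factor $e^{O(n\delta_n)}$. The normal law gives the shell probability tending to one. Hence we may replace the law of $u$ by $N(0,s_0I)$ at the cost of a factor $e^{o(n)}$.

Now suppose that, given $(\beta,u)$ and the history before stage $t$, we have $S_{t-1}\sim\mathcal W_u(N)$. Let $f\le1$ be the indicator of the required event. It is a function of $(\xi_t,S_t)$, and it includes the cell and the eigenvalue bounds for the later stages. Apply Lemma 5 to $f$ times the tilting density, which is at most $e^{O(n)}$.

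Since $u'S_{t-1}u=(l_t'u)^2+u'S_tu$, the tilting density equals the corresponding density for $S_t\sim\mathcal W_u(N-1)$, multiplied by

$$O(1)\,(q_{t-1}/q_t)^{n/2}\exp\{-(l_t'u)^2/(2\sigma^2)\}.$$

Drop the index from $\alpha_t$ and $\psi_t$. As $l_t'u=\sqrt n\,\alpha a_t-\xi_t'u$, completing the square gives

$$-\frac{(l_t'u)^2}{2\sigma^2}\le\frac{n\psi^2\sigma^2}{2}-n\psi\alpha a_t+\sqrt n\,\psi\,\xi_t'u.$$

The factor $\exp(\sqrt n\,\psi\,\xi_t'u)$ turns the $N(0,P_{t-1}/n)$ law into the law of $n^{-1/2}P_{t-1}(\psi u+\gamma_t)$, multiplied by $\exp\{n\psi^2(q_{t-1}-\sigma^2)/2\}$. The total factor is therefore $\exp\{n\Phi/2+O(n^{3/4})\}$, where

$$\Phi=\alpha^2-1-\log\alpha^2+\log(q_{t-1}/q_t)-2\psi\alpha a_t+\psi^2q_{t-1}.$$

At the center of the cell the logarithms cancel, and

$$\Phi=\alpha^2-1-\alpha^2(a_t^\circ)^2/q_{t-1}^\circ=0.$$

So $\Phi=O(\delta_n)$ on the cell.

At the cost of a factor $e^{o(n)}$ and an additive term $\exp\{O(n)-n^{5/4}/9\}$, we may thus draw $\xi_t$ as under $P^\circ$ and then draw $S_t\sim\mathcal W_u(N-1)$. This restores the hypothesis for the next stage. Repeating the argument $k$ times proves the lemma. ∎
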